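# The Exact Test Error of Deep Maximum Likelihood with Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exponential-family responses with a $\beta$-Hölder natural parameter, Chakraborty and Bartlett bounded the test error of maximum likelihood over ReLU networks by $n^{-2\beta/(2\beta+d^\star)}\log^5 n$. Here $d^\star$ exceeds the entropic dimension of the design and determines the size of the network. We find the error of this estimator up to constants. Over a wide range of depths $L$ and weight counts $W$, once the network is large enough to approximate the target, *every* maximizer of the likelihood has test error of order $WL\log n/n$. This holds for each individual target, including the zero function. Consequently, $\log^5 n$ can be lowered to $\log^3 n$ and no further, and the exponent is set by the dimension used to size the network, however small the true dimension is. We also construct a design for which no size in this range gives a minimax estimator. Finally, we determine the least test error of a network that achieves only a fraction of the available gain in likelihood. It is governed by the growth of the log-partition function, and differs for Bernoulli, Gaussian and Poisson responses.

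## 1 Introduction

Error bounds for deep supervised learning usually add an approximation error to a term proportional to the capacity of the network. Balancing the two gives rates that depend on the intrinsic dimension of the data (Nakada and Imaizumi, 2020). Chakraborty and Bartlett (2024a), hereafter CB, carried this out for exponential families and the entropic dimension, using networks with bounded outputs and unbounded weights. Upper bounds for regression have since been sharpened. Nagler and Langer (2026) treat flexible architectures on low-dimensional sets, and Nagler (2026) removes all logarithms from the ambient rate.

These results leave open whether the capacity term is actually incurred. Minimax lower bounds do not decide this, because they concern the hardest target and ignore the size of the network. There is also reason for doubt. A network with unbounded weights can fit noise using spikes of negligible probability, and in the overparametrized regime some global minimizers do generalize well (Lin, Wang and Zhou, 2021). If maximum likelihood spent its spare capacity on spikes, it would adapt to simple targets and low-dimensional data without tuning.

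Two earlier lower bounds are closest to this question. Fan, Gu and Zhou (2024, Theorem 4.1) match their upper bounds for ReLU regression up to logarithms, for a uniform design and in the worst case over the target and the noise. They construct an inaccurate network whose empirical loss is below that of the truth, which does not rule out accurate minimizers. Kur and Rakhlin (2021) give lower bounds for every target, but for convex classes and Gaussian noise. They also point out the main obstacle under random design: passing from the empirical norm to the population norm costs more than the lower bound one hopes to transfer.

We overcome this obstacle by tilting the exponential family far beyond the range of the network. The tilt multiplies the gain in likelihood by a large factor and leaves the entropy cost unchanged. Combined with a construction that uses a constant fraction of the capacity to fit noise, it gives the following results.

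- Theorem 5 is a two-sided oracle inequality for all approximate maximizers. It requires neither smoothness of the target nor a design density. To our knowledge, it is the first to determine, up to constants, the test error of every empirical risk minimizer over a deep ReLU class.
- Theorem 7 and Corollary 8 show that the exact rate at the sizes in CB's Theorems 8 and 12 is $n^{-2\beta/(2\beta+d^\star)}\log^3n$, for every Hölder target.
- Theorem 9 gives a design under which every admissible size misses the minimax risk by a factor of $\log n$, for infinitely many $n$.
- Theorem 10 identifies the trade-off between training loss and test error for each exponential family. Trade-offs of this type have been studied for linear predictors by Ghosh and Belkin (2023).

Sections 2 and 3 fix the notation and the model. Section 4 treats maximum likelihood, and Section 5 treats partial fits. Section 6 derives the theorems from five lemmata, which are proved in the appendices. Section 7 concludes.

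## 2 Background

We write $\lambda$ for the law of the explanatory variable, $\lambda_n$ for its empirical measure, $\lambda h=\int h\,d\lambda$, and $\|h\|^2=\lambda h^2$.

The letters $c$ and $K$ denote positive constants that may change between occurrences, while subscripted constants are fixed. Constants, including those in $\lesssim$ and $\asymp$, may depend on the exponential family, on $\lambda$, and on $d,C,\eta,\beta,d^\star$. They never depend on $n,L,W$ or the target. Every statement is for $n\ge n_0$, where $n_0$ is such a constant.

**Definition 1 (ReLU networks).** A network of depth $\ell$ is a composition of $\ell$ affine maps, with the ReLU applied coordinatewise between consecutive maps. Its weights are the nonzero entries of its matrices and bias vectors. The class $\mathcal{RN}(L,W,R)$ consists of the real-valued networks of depth at most $L$, with at most $W$ weights, whose absolute value is at most $R$ on $[0,1]^d$.

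**Definition 2 (Hölder ball).** The set $\mathcal H^\beta(C)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with
$$\sum_{|\alpha|\le\lfloor\beta\rfloor}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|_\infty^{\beta-\lfloor\beta\rfloor}}\le C.$$

**Definition 3 (Entropic dimension; Chakraborty and Bartlett, 2024b).** Let $\mathcal N_\epsilon(\lambda,\delta)$ be the least number of $\ell_\infty$-balls of radius $\epsilon$ whose union has mass at least $1-\delta$. Then
$$\bar d_{2\beta}(\lambda)=\limsup_{\epsilon\downarrow0}\frac{\log\mathcal N_\epsilon(\lambda,\epsilon^{2\beta})}{\log(1/\epsilon)}.$$

## 3 Learning Framework

Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at one point. Put
$$\Psi(\theta)=\log\int e^{\theta y}\nu(dy),\qquad P_\theta(dy)=e^{\theta y-\Psi(\theta)}\nu(dy),\qquad \mu=\Psi'.$$

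**A1.** The pairs $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim\lambda$ on $[0,1]^d$ and $y_i\mid x_i\sim P_{f_0(x_i)}$. The target $f_0$ is measurable and $|f_0|\le C$.

**A2.** The function $\Psi$ is finite on $\mathbb R$.

CB assume that $\Psi$ is smooth and strongly convex. Assumption A2 is weaker, and includes the Bernoulli and Poisson families.

A lower bound also needs a condition on the design, since a point mass reduces the problem to estimating one parameter.

**A3.** There are $B,s>0$ and a Borel set $S$ with $\lambda(S)>0$ such that $\lambda\{x':\|x'-x\|_\infty\le r\}\le Br^s$ for all $x\in S$ and $r>0$.

Thus some part of the design has positive dimension. This holds for densities on the cube, for densities on compact submanifolds of positive dimension, and for the Cantor measure. The exponent $s$ affects only constants.

As in CB, we take $\mathcal F=\mathcal{RN}(L,W,2C)$. The *gain* of $f$ is its average log-likelihood ratio against the truth:
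$$G_n(f)=\frac1n\sum_{i=1}^n\Big[y_i\big(f-f_0\big)(x_i)-\Psi(f(x_i))+\Psi(f_0(x_i))\Big].$$
Maximizing $G_n$ is the same as minimizing the Bregman loss of CB. On $\mathcal F$, the excess risk $-\mathbb EG_n(f)$ is comparable to $\|f-f_0\|^2$, which we call the test error.

We call $\hat f\in\mathcal F$ an *$\varepsilon$-maximizer* if $G_n(\hat f)\ge\sup_{\mathcal F}G_n-\varepsilon$. This includes every exact maximizer. The class $\mathcal F$ is separable in the uniform norm, so the suprema below are measurable.

**Definition 4 (Admissible sizes).** Fix $\eta\in(0,1)$ and a sufficiently large constant $L_0$. The pair $(L,W)$ is admissible if
$$L\ge L_0,\qquad W\ge n^\eta L,\qquad \rho:=\frac{WL\log n}{n}\le1.$$

Constant, logarithmic and polynomial depths are all allowed. Sizes are assumed admissible throughout.

## 4 Exact Rates for Maximum Likelihood

Denote the approximation error by
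$$\mathcal A(L,W)=\inf\{\|f-f_0\|^2:f\in\mathcal{RN}(L,W,2C)\}.$$

**Theorem 5 (Two-sided oracle inequality).** Assume A1–A3. There is $c_0>0$ such that, with probability at least $1-Ke^{-cn\rho}$, the following hold for all $c_0\rho$-maximizers $\hat f$ simultaneously.

(a) $\|\hat f-f_0\|^2\lesssim\mathcal A(L,W)+\rho$.

(b) If $\mathcal A(L-2,W/2)\le c_0\rho$, then
$$\|\hat f-f_0\|^2\asymp G_n(\hat f)\asymp\frac{WL\log n}{n}.$$

No rule for selecting among the maximizers can improve on (b), even a rule that knows $f_0$. Its hypothesis says that the network has some capacity to spare. As the size grows, at most one scale escapes a two-sided bound.

**Corollary 6.** Assume A1–A3, and let $(L_j,W_j)$ be admissible sizes with $L_{j+1}\ge L_j+2$ and $W_{j+1}\ge2W_j$. For every $j$, with at most one exception, all $c_0\rho_j$-maximizers satisfy
$$\|\hat f-f_0\|^2\asymp\mathcal A(L_j,W_j)+\rho_j$$
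with probability at least $1-Ke^{-cn\rho_j}$.

For smooth targets, the entropic dimension gives a sufficient size. Write $r_n=n^{-2\beta/(2\beta+d^\star)}$.

**Theorem 7.** Assume A1–A3 and $f_0\in\mathcal H^\beta(C)$. Let $d^\star>\bar d_{2\beta}(\lambda)$ or $d^\star=d$, and suppose that $\rho\ge r_n\log^2n$. With probability at least $1-Ke^{-cn\rho}$, every $c_0\rho$-maximizer satisfies $\|\hat f-f_0\|^2\asymp\rho$.

**Corollary 8.** In Theorem 7, take the sizes that appear in CB, namely $L\asymp\log n$ and $W\asymp n^{d^\star/(2\beta+d^\star)}\log n$. With the same probability, every $c_0\rho$-maximizer satisfies
$$\|\hat f-f_0\|^2\asymp n^{-\frac{2\beta}{2\beta+d^\star}}\log^3n.$$

For example, suppose that the data lie uniformly on a line segment and $f_0\equiv0$. A network sized for the ambient dimension still has error of order $n^{-2\beta/(2\beta+d)}\log^3n$. The estimator benefits from low intrinsic dimension only if the network is made smaller.

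For a uniform design and Gaussian noise, a well-chosen network attains the minimax risk up to constants (Nagler, 2026). This does not extend to the present estimator under all designs. Let
$$\mathfrak M_n(\lambda)=\inf_{\tilde f}\sup_{f_0\in\mathcal H^\beta(C)}\mathbb E\|\tilde f-f_0\|^2,$$
where the infimum is over all estimators.

**Theorem 9.** Assume A1–A2. For every $\beta$ and $d$, there are a design $\lambda$ satisfying A3 and infinitely many $n$ with the following property. For each admissible $(L,W)$ there is $f_0\in\mathcal H^\beta(C)$ such that, with probability at least $1-Ke^{-cn\rho}$, every $c_0\rho$-maximizer satisfies
$$\|\hat f-f_0\|^2\gtrsim\mathfrak M_n(\lambda)\log n.$$

## 5 Exact Rates for Partial Fits

A training algorithm may reach only part of the maximal gain, which is of order $\rho$. The best test error compatible with a gain of $\gamma$ is
$$\mathcal E_n(\gamma)=\inf\{\|f-f_0\|^2:f\in\mathcal F,\ G_n(f)\ge\gamma\}.$$
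In Section 4 the exponential family affected only constants. Here it determines the form of the answer, through
$$\Lambda(t)=\Psi(t)+\Psi(-t)-2\Psi(0).$$
This function is even and convex, and vanishes only at zero. In particular,
$$\Lambda(at)\ge a\Lambda(t)\quad(a\ge1),\qquad \Lambda(at)\le a\Lambda(t)\quad(0\le a\le1).\tag{1}$$

**Theorem 10.** Assume A1–A3, $\rho\le n^{-\eta}$ and $\mathcal A(L-2,W/2)\le n^{-\eta}\rho$. There are constants $c_1>0$ and $K_1\ge1$ with the following property. For each $u\ge K_1$ with $\Lambda(K_1u)\le\log n$, with probability at least $1-K\exp(-n^{\eta/2})$,
$$\rho\,e^{-\Lambda(K_1u)}\le\mathcal E_n(\rho/u)\le\rho\,e^{-\Lambda(c_1u)}.$$

The hypotheses hold in Corollary 8 when $d^\star>\bar d_{2\beta}(\lambda)$ and $\eta$ is small. To see this, apply Lemma 14 below with a dimension strictly between the two. The standard families give three different laws.

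| Response | $\Lambda(t)$ | $\mathcal E_n(\rho/u)/\rho$ |
|---|---|---|
| Bernoulli | $2\log\cosh(t/2)$ | $\exp(-\Theta(u))$ |
| Gaussian | $t^2$ | $\exp(-\Theta(u^2))$ |
| Poisson | $2(\cosh t-1)$ | $\exp(-e^{\Theta(u)})$ |

The lower bound applies to the output of any algorithm that returns a member of $\mathcal F$. The upper bound is an existence statement. Heavier tails let a network collect its gain from fewer observations, which leaves it more capacity to isolate each of them.

## 6 Proof of the Main Results

### 6.1 Generalization Error

The three lemmata in this subsection need only A1–A2, and are proved in Appendix A.

**Lemma 11.** Given at most $n^3$ points of $[0,1]^d$, there is a subset of $\mathcal F$ of cardinality at most $e^{Kn\rho}$ that approximates every $f\in\mathcal F$ to within $n^{-3}$ at all these points.

**Lemma 12.** (a) With probability at least $1-Ke^{-n\rho}$, all $f\in\mathcal F$ satisfy $G_n(f)\le K\rho-c\|f-f_0\|^2$.

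(b) For a fixed $f$ with $|f|\le2C$ and any $v>0$, we have $G_n(f)\ge-K\|f-f_0\|^2-v$ with probability at least $1-e^{-nv}$.

The next inequality is the source of the lower bounds. Its essential feature is that the coefficient of $\rho$ does not depend on $t$.

**Lemma 13 (Tilted inequality).** There is $K_2\ge1$ such that, for each $t\ge1$ with $\Lambda(K_2t)\le\log n$, with probability at least $1-Ke^{-n\rho}$,
$$t\,G_n(f)\le K_2\,\rho+e^{\Lambda(K_2t)}\|f-f_0\|^2\qquad\text{for all }f\in\mathcal F.$$

Let $u\ge1$ satisfy $\Lambda(2K_2^2u)\le\log n$. Taking $t=2K_2u$ shows that, with the same probability, all $f\in\mathcal F$ satisfy
$$G_n(f)\ge\rho/u\quad\Longrightarrow\quad\|f-f_0\|^2\ge\rho\,e^{-\Lambda(2K_2^2u)}.\tag{2}$$

### 6.2 Approximation Error and Fitting the Noise

The following two constructions are given in Appendix B.

**Lemma 14.** Under the hypotheses of Theorem 7, $\mathcal A(L-2,W/2)\le Kr_n$.

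**Lemma 15.** Assume A1–A3. Let $\bar f$ be the truncation to $[-C,C]$ of a member of $\mathcal{RN}(L-2,W/2,2C)$. For $z>0$, put $p=P_{-C}(y\ge\mu(2C)+z)$. There is $c_2>0$ such that the following holds for all positive integers $k,m$ with
$$m\le\log^2n,\qquad km\le c_2n\rho,\qquad k\le c_2np.$$
With probability at least $1-Ke^{-k/2}$, some $f\in\mathcal F$ satisfies
$$G_n(f)\ge G_n(\bar f)+\frac{Ck}{n}\Big(z-K\frac{2^{-m}}p\Big),\qquad\|f-\bar f\|^2\le\frac{Kk}{n}\Big(\frac{2^{-m}}p+\frac1n\Big).$$
The constants do not depend on $z$, $k$ or $m$.

Since $|f_0|\le C$, the truncation does not increase the distance to $f_0$.

### 6.3 Proof of Theorems 5 and 7 and Their Corollaries

For Theorem 5(a), choose $f^\circ\in\mathcal F$ with $\|f^\circ-f_0\|^2\le\mathcal A(L,W)+\rho$. For $c_0\le1$, Lemma 12(b) with $v=\rho$ gives
$$G_n(\hat f)\ge G_n(f^\circ)-\rho\ge-K(\mathcal A(L,W)+\rho).$$
Lemma 12(a) completes this part, and also gives $G_n(\hat f)\le K\rho$.

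For (b), it remains to prove the two lower bounds. The law $P_{2C}$ is nondegenerate, has mean $\mu(2C)$, and is equivalent to $P_{-C}$. We can therefore fix a constant $z>0$ for which $p>0$. Next fix a constant $m$ so large that the bracket in the gain bound of Lemma 15 is at least $z/2$. Take $k=\lfloor cn\rho\rfloor$, with $c$ small enough for that lemma to apply. With the required probability,
$$\sup_{\mathcal F}G_n\ge G_n(\bar f)+c_3\rho,$$
where $c_3\in(0,1]$ does not depend on $c_0$.

By hypothesis, we may choose $\bar f$ with $\|\bar f-f_0\|^2\le2c_0\rho$. Lemma 12(b) with $v=c_0\rho$ gives $G_n(\bar f)\ge-Kc_0\rho$. If $c_0$ is small enough, every $c_0\rho$-maximizer therefore has $G_n(\hat f)\ge c_3\rho/2$. Applying (2) with the constant $u=2/c_3$ gives $\|\hat f-f_0\|^2\gtrsim\rho$. This proves Theorem 5.

For Corollary 6, let $j_0$ be the first index with $\mathcal A(L_j,W_j)\le c_0\rho_j$, or $\infty$ if there is none. For $j<j_0$, combine (a) with the trivial bound $\|\hat f-f_0\|^2\ge\mathcal A(L_j,W_j)$. For $j>j_0$, part (b) applies, because
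$$\mathcal A(L_j-2,W_j/2)\le\mathcal A(L_{j_0},W_{j_0})\le c_0\rho_j.$$

In Theorem 7, Lemma 14 gives $\mathcal A(L-2,W/2)\le K\rho/\log^2n\le c_0\rho$, so (b) applies. The sizes in Corollary 8 are admissible for any $\eta<d^\star/(2\beta+d^\star)$, and they have $\rho\asymp r_n\log^3n$. ∎

### 6.4 Proof of Theorem 9

*The design.* Fix an integer $A\ge4$ with $A\min(\beta,1)\ge1+4\beta$. Let $J=\mathbb N\cap\bigcup_{i\ge0}(A^i,2A^i]$, and let $\lambda$ be the law of
$$\Big(\sum_{j\in J}\epsilon_j2^{-j},0,\dots,0\Big),$$
where the $\epsilon_j$ are independent fair bits. For $j\ge2$ we have $|J\cap[1,j]|\ge j/(2A)$. A dyadic interval of length $2^{-j}$ thus has mass at most $2^{-j/(2A)}$, and A3 holds with $s=1/(2A)$.

Take $j=2A^i$ with $i$ large, and set
$$n=\lceil2^{(1+4\beta)j}\rceil,\qquad k=2^{|J\cap[1,j]|}\le2^j.$$
The design is carried by $k$ intervals of mass $1/k$ and length $2^{-Aj/2}$. Their left endpoints $a_1,\dots,a_k$ are distinct multiples of $2^{-j}$.

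*The minimax risk.* By the choice of $A$, a function in $\mathcal H^\beta(C)$ varies by at most $Kn^{-1/2}$ on each interval. Average the responses in an interval, truncate the average to $[\mu(-C),\mu(C)]$, and apply $\mu^{-1}$, which is Lipschitz there. Return zero on empty intervals. The number $N$ of observations in an interval satisfies $\mathbb E[N^{-1};N>0]\le2k/n$ and $\mathbb P(N=0)\le k/n$. Hence $\mathfrak M_n(\lambda)\le Kk/n$.

*Large networks.* Let $c_4$ be a small constant. If $n\rho>c_4k\log n$, then Theorem 5(b) with $f_0=0$ proves the claim.

*Small networks.* Suppose that $n\rho\le c_4k\log n$. Let $\zeta$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. For $v\in[0,c2^{-\beta j}]^k$, define
$$f_v(x)=\sum_lv_l\,\zeta\big(2^j(x^{(1)}-a_l)\big),$$
where $x^{(1)}$ is the first coordinate. For small $c$, this function belongs to $\mathcal H^\beta(C)$. It equals $v_l$ on the $l$th interval.

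Draw $v$ uniformly from its cube. Independently, draw $w_l$ from $\lambda$ conditioned on the $l$th interval. Put $\delta=2^{-3\beta j/2}\ge n^{-3}$. A Euclidean ball of radius $2\delta\sqrt k$ in $\mathbb R^k$ has volume at most $(K\delta)^k$. Lemma 11 therefore gives, for each $w$,
$$\mathbb P_v\Big(\inf_{f\in\mathcal F}\frac1k\sum_l(f(w_l)-v_l)^2<\delta^2\Big)\le e^{Kn\rho}\big(K2^{-\beta j/2}\big)^k\le\frac12,$$
provided $c_4$ is small and $j$ is large.

Now $\|f-f_v\|^2=\mathbb E_w\,k^{-1}\sum_l(f(w_l)-v_l)^2$. Averaging over $v$ and $w$ shows that some $v$ has $\inf_{\mathcal F}\|f-f_v\|^2\ge\delta^2/2$. This exceeds $k\log n/n$, since $k/n\le2^{-4\beta j}$. ∎

### 6.5 Proof of Theorem 10

The lower bound is (2), provided $K_1\ge2K_2^2$.

For the upper bound, put $t=c_5u$, where $c_5=\min(\eta/16,\,Cc_2/32)$. By enlarging $K_1$, we may assume that $t$ exceeds any given constant. From (1),
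$$\Lambda(4t)\le(\eta/4)\log n,\qquad u\le K\log n.$$

*Step 1: the moment generating function.* Let $\Psi_0(\theta)=\Psi(\theta)-\Psi(0)-\theta\mu(0)\ge0$, so that $\Lambda(\theta)=\Psi_0(\theta)+\Psi_0(-\theta)$. After changing the signs of the responses and of all functions if necessary, we may assume that $\Psi_0(t/2)\ge\Lambda(t/2)/2$. For $y\sim P_{-C}$, put $Z=y-\mu(2C)$ and
$$\psi(v)=\log\mathbb Ee^{vZ}=\int_0^v\big(\mu(w-C)-\mu(2C)\big)dw.$$
Since $\mu$ is strictly increasing, $\psi(v)\le\Psi_0(v)\le\Lambda(v)$ for $v\ge0$. For $w\ge4C$, the integrand is at least
$$\frac{\mu(3C)-\mu(2C)}{\mu(3C)-\mu(0)}\,\big(\mu(w-C)-\mu(0)\big).$$
Thus $\psi(t)\ge c\Psi_0(t-C)-K\ge(c/2)\Lambda(t/2)-K$. For large $t$, (1) now gives
$$\psi(t)\ge\Lambda(c_6t)\ge ct.\tag{3}$$

*Step 2: the threshold.* Let $M=\sup_ze^{2tz}\mathbb P(Z\ge z)$. Then
$$e^{\psi(t)}=\int_0^\infty\mathbb P(e^{tZ}\ge v)\,dv\le\int_0^\infty\min(1,M/v^2)\,dv=2\sqrt M.$$
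For large $t$, there is consequently a $z$ such that $p=\mathbb P(Z\ge z)$ satisfies
$$pe^{2tz}\ge e^{\psi(t)}.\tag{4}$$
By (3) and (4), $z\ge c$ and $tz\ge1$. Combining (4) with Chernoff's bound $p\le e^{\psi(4t)-4tz}$ gives
$$2tz\le\psi(4t)\le(\eta/4)\log n,\qquad p\ge e^{-2tz}\ge n^{-\eta/4}.$$

*Step 3: the network.* Set
$$m=\Big\lceil\frac{2tz}{\log2}\Big\rceil\le4tz,\qquad k=\Big\lceil\frac{4n\rho}{Cuz}\Big\rceil.$$
Since $uz\le K\log n$ and $n\rho\ge n^\eta\log n$, we have $cn^\eta\le k\le8n\rho/(Cuz)$. It follows that
$$m\le\log n,\qquad km\le32c_5n\rho/C\le c_2n\rho,\qquad k\le Kn^{1-\eta}\le c_2np.$$
So Lemma 15 applies, and (4) gives $2^{-m}/p\le e^{-\psi(t)}$.

Choose $\bar f$ with $\|\bar f-f_0\|^2\le2n^{-\eta}\rho$, and use Lemma 12(b) with $v=n^{-\eta/4}\rho$. With the stated probability, the network of Lemma 15 satisfies
$$G_n(f)\ge-Kn^{-\eta/4}\rho+\frac{Ckz}{2n}\ge\frac\rho u$$
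and
$$\|f-f_0\|^2\le K\rho\big(n^{-\eta}+e^{-\psi(t)}\big)\le\rho\,e^{-\psi(t)/2}.$$
The last step uses that $\psi(t)$ is large and at most $(\eta/4)\log n$. By (1) and (3), $\psi(t)/2\ge\Lambda(c_5c_6u/2)$. ∎

## 7 Conclusion

For the estimator of CB, the capacity term of the oracle inequality, once sharpened to $WL\log n/n$, is the true test error. It is incurred by every maximizer and at every target that the network can approximate with room to spare. This fixes the rate at their sizes and rules out adaptation without tuning. Under some designs, tuning still leaves a logarithmic loss.

We have not tracked the dependence of the constants on $d$. The results also leave open networks of very small depth, networks with $W/L=n^{o(1)}$, designs that violate A3, and families such as the gamma whose natural parameter space has a finite endpoint.

## Appendix A. Proofs of the Generalization Lemmata

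### A.1 Proof of Lemma 11

We use the layerwise sign count of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019).

A hidden unit with no incoming weight or bias outputs zero. We may therefore assume that each hidden layer has $W$ units. Since $L,W\le n$, the depth and the positions of the weights can be chosen in at most
$$L\big(L(W+d+1)^2\big)^W\le n^{KW}$$
ways. Fix one choice, and regard the weights as $W$ real variables.

Suppose that the activation pattern of the first $\ell-1$ layers is fixed at all the given points. The inputs to layer $\ell$ are then polynomials of degree at most $L$ in the weights. At the output layer, consider instead the polynomials $f(x)-v$, for the given points $x$ and $v\in n^{-3}\mathbb Z\cap[-2C,2C]$.

Each layer contributes at most $n^7$ polynomials, and hence at most $n^{KW}$ sign patterns by Lemma 18. In total there are at most $n^{KWL}=e^{Kn\rho}$ patterns. Two members of $\mathcal F$ with the same output pattern differ by at most $n^{-3}$ at each given point. Keep one member of $\mathcal F$ for each pattern that occurs. ∎

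### A.2 Comparing Empirical and Population Means

**Lemma 16.** Let $1\le\tau\le\log n$. Let $\varphi:[0,1]^d\times[-2C,2C]\to[0,\tau]$ be measurable and $n$-Lipschitz in its second argument, and put $h_f(x)=\varphi(x,f(x))$. With probability at least $1-4e^{-n\rho}$, all $f\in\mathcal F$ satisfy
$$\lambda_nh_f\le2e^\tau\lambda h_f+K\rho$$
and, if $\tau=1$, also
$$\lambda h_f\le2\lambda_nh_f+K\rho.$$
The constant $K$ does not depend on $\tau$ or $\varphi$.

*Proof.* We symmetrize with a large second sample, as in Devroye (1982). Extend $x_1,\dots,x_n$ to $N=n^3$ independent draws from $\lambda$. Let $\lambda_N$ be the empirical measure of all the points, and $\lambda'$ that of the added points.

Given the unordered pooled sample, the first $n$ points are drawn without replacement. Lemma 19 and the inequality $e^v\le1+ve^\tau/\tau$ on $[0,\tau]$ give, conditionally,
$$\mathbb E\exp(n\lambda_nh_f)\le\exp\big(n(e^\tau/\tau)\lambda_Nh_f\big).$$
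Apply Markov's inequality and a union bound over the cover from Lemma 11 on the pooled sample. Replacing $f$ by its representative changes $h_f$ by at most $n^{-2}$ at these points. Moreover, $\lambda_Nh_f\le\lambda'h_f+\tau n^{-2}$, $e^\tau\le n$ and $\rho\ge1/n$. Thus, with probability at least $1-e^{-n\rho}$,
$$\lambda_nh_f\le e^\tau\lambda'h_f+K\rho\qquad\text{for all }f\in\mathcal F.\tag{5}$$

If the first assertion fails with this $K$, select a violating $f$ using only $x_1,\dots,x_n$. By Markov's inequality, $\lambda'h_f\le2\lambda h_f$ with conditional probability at least $1/2$, and then (5) fails. The first assertion therefore fails with probability at most $2e^{-n\rho}$.

For $\tau=1$, the inequality $e^{-v}\le1-v/2$ on $[0,1]$ similarly gives $\mathbb E\exp(-n\lambda_nh_f)\le\exp(-n\lambda_Nh_f/2)$. Since $\lambda_Nh_f\ge\lambda'h_f-n^{-2}$, the same union bound yields $\lambda'h_f\le2\lambda_nh_f+K\rho$ for all $f$. For a fixed $f$, Chebyshev's inequality gives $\lambda'h_f\ge\lambda h_f-1/n$ with probability at least $1/2$. We conclude as before. ∎

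### A.3 Proof of Lemmata 12 and 13

Write $g=f-f_0$ and $\xi_i=y_i-\mu(f_0(x_i))$. For $t>0$, define
$$\varphi_t(x,\theta)=\Psi\big(f_0(x)+t(\theta-f_0(x))\big)-\Psi(f_0(x))-t\mu(f_0(x))(\theta-f_0(x))\ge0,$$
and put $h_{f,t}(x)=\varphi_t(x,f(x))$. Then
$$G_n(f)=\frac1n\sum_i\xi_ig(x_i)-\lambda_nh_{f,1}.\tag{6}$$

We start from the likelihood-ratio argument familiar from Barron and Cover (1991), applied to the extrapolated function $f_0+tg$. Given the design points,
$$\mathbb E\exp\Big(\sum_i\big[t\xi_ig(x_i)-h_{f,t}(x_i)\big]\Big)=1.$$
Also, $\mathbb Ee^{|\xi_i|}\le K$, so $\sum_i|\xi_i|\le Kn$ with probability at least $1-e^{-n}$.

Suppose that $t\le n$ and that $\varphi_t(x,\cdot)$ is $n$-Lipschitz on $[-2C,2C]$. Take a union bound over the cover from Lemma 11 on $x_1,\dots,x_n$. The discretization error is at most $Kn^{-2}$. With probability at least $1-2e^{-n\rho}$, we obtain
$$\frac tn\sum_i\xi_ig(x_i)\le\lambda_nh_{f,t}+K\rho\qquad\text{for all }f\in\mathcal F,\tag{7}$$
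with $K$ independent of $t$.

*Proof of Lemma 12.* Let $0<\sigma_-\le\Psi''\le\sigma_+$ on $[-4C,4C]$, and take $t=\sigma_-/(2\sigma_+)$. Then $\varphi_t(x,\cdot)$ is $K$-Lipschitz, $h_{f,t}\le\sigma_+t^2g^2/2$, and $h_{f,1}\ge\sigma_-g^2/2$. Equations (6) and (7) give
$$G_n(f)\le K\rho-\frac{\sigma_-}4\lambda_ng^2.$$
Part (a) follows from the second assertion of Lemma 16, applied to $g^2/(9C^2)$.

For (b), direct integration gives
$$\mathbb Ee^{-nG_n(f)}=\Big(\int e^{\Psi(f_0+g)+\Psi(f_0-g)-2\Psi(f_0)}d\lambda\Big)^n\le\Big(\int e^{\sigma_+g^2}d\lambda\Big)^n\le e^{Kn\|g\|^2}.$$
Now apply Markov's inequality. ∎

*Proof of Lemma 13.* Subtracting an affine function from $\Psi$ does not change $\varphi_t$. We may therefore compute it with the function $\Psi_0$ of Section 6.5, which satisfies $0\le\Psi_0\le\Lambda$. For $t\ge1$ and $|\theta|\le3C$, (1) gives
$$\varphi_t(x,\theta)\le\Lambda(5Ct)+Kt\le\Lambda(K_3t)=:\tau,$$
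where $K_3$ is chosen so that also $\tau\ge t$. We will take $K_2\ge K_3$, so $1\le t\le\tau\le\log n$.

The function $\varphi_t(x,\cdot)$ is convex and takes values in $[0,\tau]$ on $[-3C,3C]$. It is therefore $(\tau/C)$-Lipschitz on $[-2C,2C]$, and both (7) and Lemma 16 apply.

Where $|tg|\le1$, Taylor's theorem gives $h_{f,t}\le Kt^2g^2$. Elsewhere, $h_{f,t}\le\tau\le\tau t^2g^2$. Hence $h_{f,t}\le K\tau^3g^2$ everywhere. By (6), (7) and Lemma 16,
$$tG_n(f)\le\lambda_nh_{f,t}+K\rho\le K\tau^3e^\tau\|g\|^2+K\rho.$$
Finally, $K\tau^3e^\tau\le e^{K_4\tau}\le e^{\Lambda(K_3K_4t)}$ for a constant $K_4\ge1$, by (1). Any sufficiently large $K_2$ completes the proof. ∎

## Appendix B. Proofs of the Approximation Results

### B.1 Storing Data in a Network

Call a map *$(\ell,w)$-computable* if there is a sequence of networks, each of depth at most $\ell$ and with at most $w$ weights, such that at every point of its domain all but finitely many of them equal the map. A sufficiently late network in the sequence agrees with the map on any prescribed finite set, and outside a set of arbitrarily small $\lambda$-measure.

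Computable maps can be composed and run in parallel. We join networks, and carry numbers between layers, using $v=\mathrm{ReLU}(v)-\mathrm{ReLU}(-v)$. This multiplies the weight count of each component by at most four, and adds a constant number of weights per layer for each number carried.

Put $r=\lfloor(\eta/2)\log_2n\rfloor$ and $b=2^r$. Call a map *elementary* if it is $(K,b\log^Kn)$-computable. Elementary maps are closed under a bounded number of compositions and a polylogarithmic number of parallel copies. They use $o(W)$ weights.

We need three constructions, which are versions of bit extraction (Bartlett et al., 2019).

**(i) Steps and tables.** For each $v$ and all large $i$,
$$\mathbf 1\{v\ge a\}=\mathrm{ReLU}(i(v-a)+1)-\mathrm{ReLU}(i(v-a)).$$
A right-continuous step function with $j$ pieces is thus $(2,Kj)$-computable. So is any real-valued table with $j$ entries. Comparisons and equality tests between integers are elementary.

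**(ii) Arithmetic.** On $[0,b^j)$, the leading digit $\lfloor v/b^{j-1}\rfloor$ is a step function with $b$ pieces. Subtracting its contribution and repeating extracts all the digits. On $[0,n^K]$ this takes a bounded number of steps, so the floor function and division with remainder by a fixed integer are elementary.

Multiplication of two integers in $[-n^K,n^K]$ is also elementary. Shift them to be nonnegative and split them into digits. Then multiply digits using $2vv'=(v+v')^2-v^2-v'^2$ and a table of squares.

**(iii) Bit tables.** For $Q\le n^2$ and $1\le\ell\le L$, every map $T:\{0,\dots,Q-1\}\to\{0,1\}$ is
$$\Big(K\ell,\ \frac{KQ}{\ell r}+\ell b\log^Kn\Big)\text{-computable}.$$
Indeed, use (ii) to write the argument as $(v_1\ell+v_2)r+v_3$, with $0\le v_2<\ell$ and $0\le v_3<r$. A table with $\lceil Q/(\ell r)\rceil$ entries maps $v_1$ to an integer whose base-$b$ digits $e_0,\dots,e_{\ell-1}$ hold the corresponding $\ell r$ bits of $T$. Extract these digits one at a time, at a cost of $Kb$ weights each, while accumulating
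$$\sum_j\mathrm{ReLU}(e_j-b|v_2-j|)=e_{v_2}.$$
A table with $br$ entries, evaluated at $re_{v_2}+v_3$, returns the required bit.

The next lemma implements multilevel hashing, in the manner of Müller, Sanders, Schulze and Zhou (2014). It stores values without storing their keys. This avoids a logarithmic overhead per point, such as arises in the memorization networks of Vardi, Yehudai and Shamir (2022).

**Lemma 17.** Fix an integer $a\ge1$ and $\epsilon\in(0,1)$, and let $L_0$ be large enough. There is $c>0$ with the following property. Let $\mathcal K\subseteq\{0,\dots,n^a\}$ have $k\ge1$ elements, and suppose that $1\le m\le\log^2n$ and $km\le cn\rho$. Then there is a map $\iota:\{0,\dots,n^a\}\to\mathcal K$, equal to the identity on $\mathcal K$, such that $V\circ\iota$ is $(\epsilon L,\epsilon W)$-computable for every $V:\mathcal K\to\{0,1\}^m$.

*Proof.* Use the hash functions of Lemma 20, with a prime in $(n^a,2n^a]$. They are elementary by (ii).

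Start from $\mathcal K_1=\mathcal K$. At level $j$, hash $\mathcal K_j$ into $Q_j=2|\mathcal K_j|$ slots. Each key shares its slot with probability less than $1/2$. Choose a hash function $H_j$ for which fewer than half of the keys do so, and let these keys form $\mathcal K_{j+1}$. The process ends after at most $1+\log_2k$ levels, and $\sum_jQ_j\le4k$.

Flag a slot of level $j$ if it contains exactly one key of $\mathcal K_j$. Append a final level with a single flagged slot, holding an arbitrary key. For any input $v$, let $\iota(v)$ be the key in slot $H_j(v)$ at the first level where this slot is flagged. A key meets only unflagged slots until the level at which it is alone. Hence $\iota$ fixes $\mathcal K$.

At each level, store the flags and the $m$ bits of $V$ in $m+1$ bit tables. Evaluate all the tables in parallel. If $\phi_j$ is the flag and $T_j$ is a given value bit read at level $j$, the corresponding bit of $V(\iota(v))$ is
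$$\sum_j\mathrm{ReLU}\Big(\phi_j+T_j-1-\sum_{j'<j}\phi_{j'}\Big).$$
By (iii), the depth is at most $K\ell$, and the number of weights is at most
$$\frac{Kkm}{\ell r}+\ell b\log^Kn.$$
Take $\ell=\lfloor\epsilon L/K\rfloor$, which is positive for large $L_0$. The first term is at most $\epsilon W/2$ when $c$ is small, because $n\rho=WL\log n$. The second is at most $Ln^{\eta/2}\log^Kn=o(W)$. ∎

In both applications, $\epsilon$ is a constant small enough to absorb the cost of joining a bounded number of components. For an integer $M\le n^K$, define the elementary map
$$q_M(x)=\sum_{j=1}^d\lfloor Mx^{(j)}\rfloor(M+1)^{j-1}.$$
Its level sets in $[0,1]^d$ are grid cells of side at most $1/M$.

### B.2 Proof of Lemma 14

Let $M=\lceil n^{1/(2\beta+d^\star)}\rceil$. There are $k\le KM^{d^\star}$ cells of total mass at least $1-M^{-2\beta}$. This is immediate if $d^\star=d$. Otherwise it follows from Definition 3, because a ball of radius $1/M$ meets at most $3^d$ cells.

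For each of these cells, record the Taylor coefficients of $f_0$ of order less than $\beta$ at its lower corner, rounded to multiples of $1/n$. This takes $m\le K\log n$ bits per cell. Since $km\le Knr_n\log n=o(n\rho)$, Lemma 17 recovers the coefficients from $q_M(x)$.

Round the displacement of $x$ from the corner down to multiples of $1/n$, and evaluate the Taylor polynomial by (ii). On the recorded cells, the error is at most $K(M^{-\beta}+n^{-1})$. Take a sufficiently late network for this map and truncate it to $[-C,C]$. It belongs to $\mathcal{RN}(L-2,W/2,2C)$, and its squared error is at most $K(M^{-2\beta}+n^{-2})\le Kr_n$. ∎

### B.3 Proof of Lemma 15

Put $Z_i=y_i-\mu(2C)$, $\kappa=\lambda(S)$ and $\omega=16k/(\kappa np)$. For $c_2\le\kappa/16$ we have $\omega\le1$. Let $q=q_M$ with $M=\lceil n^{2/s}\rceil$. By A3, every cell that meets $S$ has mass at most $Bn^{-2}\le\kappa\omega/4$.

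*Step 1: a small region.* Scan the cells in increasing order of $q$. Close a block as soon as its intersection with $S$ has mass at least $\kappa\omega/4$. Each closed block has $S$-mass at most $\kappa\omega/2$, and the remainder has $S$-mass less than $\kappa/4$. There are therefore at least $1/\omega$ closed blocks. One of them, $U$, satisfies
$$\lambda(U)\le\omega,\qquad\lambda(U\cap S)\ge\kappa\omega/4.$$
The set $U$ is deterministic. Its indicator is elementary, since it tests whether $q(x)$ lies in an interval.

*Step 2: isolated large responses.* The family $P_\theta$ is stochastically increasing in $\theta$. The number of indices with $x_i\in U\cap S$ and $Z_i\ge z$ is thus binomial with mean at least $np\kappa\omega/4=4k$. It is at least $2k$ with probability at least $1-e^{-k/2}$.

Let $R$ count the indices $i$ for which $x_i$ falls in a cell that meets $S$ and contains an earlier observation. Given the past, each index is counted with probability at most $B/n$. Hence $\mathbb Ee^R\le e^{2B}$, and $R<k/2$ with probability at least $1-Ke^{-k/2}$. At most $2R$ observations in $S$ share their cell with another observation.

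On these two events, we can select $k$ observations in $U$, each alone in its cell and each with $Z_i\ge z$. Let $\mathcal K$ be the set of their cell indices.

Finally, $\mathbb E\exp(\mathbf 1_U(x_i)|Z_i|)\le1+K\omega$. With probability at least $1-e^{-n\omega}\ge1-e^{-k}$, it follows that
$$\sum_{i:\,x_i\in U}|Z_i|\le K_5n\omega.$$
Fix a sample for which all three events hold.

*Step 3: a filter.* We turn the stored values into an approximate membership test, a standard device in data structures (see Dietzfelbinger and Pagh, 2008). Take $\iota$ from Lemma 17, and let $H$ be a random hash function with $2^m$ values. Define
$$\chi_0(x)=\mathbf 1_U(x)\,\mathbf 1\big\{H(q(x))=H(\iota(q(x)))\big\}.$$
This function equals one on the selected cells. At any other point, $q(x)\ne\iota(q(x))$. Since $\iota$ does not depend on $H$, Lemma 20 shows that $\chi_0(x)=1$ there with probability at most $2^{-m}$.

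The measure
$$\pi=\frac{\lambda|_U}{\omega}+\frac1{K_5n\omega}\sum_{i:\,x_i\in U}|Z_i|\,\delta_{x_i}$$
has mass at most two. We can therefore fix $H$ such that $\pi\{\chi_0=1,\ q\notin\mathcal K\}\le2^{1-m}$.

By Lemma 17 with $V=H|_{\mathcal K}$, the map $\chi_0$ is $(L/2,W/8)$-computable. Take a late network for it and truncate its output to $[0,1]$. This gives a nonnegative $\chi\in\mathcal{RN}(L,W/4,1)$ that equals $\chi_0$ at every $x_i$ and outside a set of mass at most $n^{-2}$. Consequently,
$$\sum_i\chi(x_i)Z_i\ge kz-2^{1-m}K_5n\omega,\qquad\|\chi\|^2\le2^{1-m}\omega+\frac{Bk+1}{n^2}.\tag{8}$$

*Step 4: the network.* Put $f=\bar f+C\chi$, so that $|f|\le2C$. Truncation to $[-C,C]$ is the map
$$v\mapsto C-\mathrm{ReLU}\big(2C-\mathrm{ReLU}(v+C)\big),$$
which adds two layers and a bounded number of weights. Each of the two branches ends in a single hidden unit, so equalizing their depths costs at most $L$ weights. Thus $f$ has depth at most $L$ and at most $3W/4+KL\le W$ weights, and $f\in\mathcal F$.

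For $|\theta|\le C$, convexity gives $\Psi(\theta+C)-\Psi(\theta)\le C\mu(2C)$. Since $\chi(x_i)\in\{0,1\}$,
$$G_n(f)-G_n(\bar f)\ge\frac Cn\sum_i\chi(x_i)Z_i.$$
Substituting $\omega=16k/(\kappa np)$ into (8) proves both assertions. ∎

## Appendix C. Supporting Results from the Literature

**Lemma 18 (Anthony and Bartlett, 1999, Theorem 8.3).** Let $p_1,\dots,p_N$ be polynomials of degree at most $D\ge1$ in $W\le N$ real variables. The vector $(\mathbf 1\{p_j\ge0\})_{j\le N}$ takes at most $2(2eND/W)^W$ values.

**Lemma 19 (Hoeffding, 1963, Theorem 4).** Let $T$ and $T'$ be sums of $n$ draws from the same finite list of real numbers, made without and with replacement, respectively. Then $\mathbb E\phi(T)\le\mathbb E\phi(T')$ for every continuous convex $\phi$.

**Lemma 20 (Carter and Wegman, 1979).** Let $P$ be prime and let $Q\ge1$ be an integer. Draw $\alpha\in\{1,\dots,P-1\}$ and $\alpha'\in\{0,\dots,P-1\}$ independently and uniformly, and put $H(v)=((\alpha v+\alpha')\bmod P)\bmod Q$. For distinct $v,v'\in\{0,\dots,P-1\}$, we have $\mathbb P(H(v)=H(v'))\le1/Q$.
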